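# Cascaded Group Testing with Very Small Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascaded group test is an ordered list of items, and its outcome is the first defective item on the list. McMorrow, Karamchandani and Jaggi gave schemes that recover $k$ defectives with error probability $\delta$, using a number of tests that grows as $k\log(1/\delta)$. We study how far this dependence on $\delta$ can be improved. We assume a uniformly random defective set, unrestricted test sizes, a fixed number $m$ of stages, large $k$, $\delta\le 1/k$, and at least $2k^2/\delta$ items. For fixed $\epsilon>0$, we find the optimal number of tests up to constant factors whenever $\log(1/\delta)\le 2^{(1-\epsilon)k/m}$. In this range their non-adaptive bound is order-optimal, but their multi-stage bound is not. For example, when $k\le\log(1/\delta)\le 2^{k^{1/m}}$, the optimum is $\Theta(k^{1/m}\log(1/\delta))$. Once $\log(1/\delta)\ge 2^{(1+\epsilon)k/m}$, the optimum is $2^{k/m}\log\log(1/\delta)$, up to a factor $O(k)$. We prove corresponding results for non-adaptive subset recovery. The tight lower bounds rest on a new inequality for arbitrary families of linear orders.

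## I. Introduction

Group testing, introduced by Dorfman [1] and surveyed in [2], asks for an unknown set of $k$ defective items among $n$. A classical test reports whether a chosen pool contains a defective. In the *cascaded* model of Mirza, Karamchandani and Balachandran [3], the pool is ordered and the test names its first defective. With full adaptivity, $k$ such tests suffice [3]. With limited adaptivity, two recovery criteria have been studied:

- In *zero-error* recovery, the scheme must succeed on every defective set. The number of non-adaptive tests then grows with $n$ when $k\ge3$.
- In *small-error* recovery, the scheme may fail with probability $\delta$. The number of tests can then be bounded in terms of $k$ and $\delta$ alone.

A non-adaptive zero-error design is a *suitable* set of permutations in the sense of Dushnik [5]. Füredi and Kahn [6] showed that $O(k^2\log n)$ permutations suffice, and Spencer [7] showed that $O(k2^k\log\log n)$ suffice. Kierstead [8] proved lower bounds of order $2^k\log\log n$ for small $k$, and of order $k^2\log n/\log k$ in a range of larger $k$.

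The small-error problem was introduced by McMorrow, Karamchandani and Jaggi [4]. Using independent random permutations, they proved the following upper bounds:

- $k\log(k/\delta)$ non-adaptive tests for exact recovery;
- $2k\log(1/\alpha)+\log(1/\delta)/\alpha$ non-adaptive tests to recover all but a fraction $\alpha\le 1/2$ of the defectives;
- $O(k\log^{(m)}k+k\log(m/\delta))$ tests for exact recovery in $m$ stages.

Their lower bounds for unrestricted test sizes are $k$ and $(1-\alpha)k$, which do not grow as $\delta\to0$.

In this work we ask whether the terms involving $\delta$ are necessary. The existing converse methods do not settle this. Restricting a scheme to about $\delta^{-1/k}$ items transfers Kierstead's second bound, where it applies, but gives only order $k\log(1/\delta)/\log k$, and only for one stage. The masking converses of classical group testing [9]–[11] use positive correlation under an i.i.d. prior. Passing from an i.i.d. prior with mean $\Theta(k)$ to a fixed $k$ costs an additive error $e^{-O(k)}$, which hides any smaller value of $\delta$. We therefore prove a masking inequality for a fixed number of defectives.

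## II. Contributions

Under the assumptions stated in the abstract, we prove the following.

- The two non-adaptive bounds of [4] are order-optimal until $\delta$ is doubly exponentially small in $k$ (Theorems 1 and 2).
- For each fixed $m\ge2$, we determine the optimal order of the number of tests for $\log(1/\delta)\le2^{(1-\epsilon)k/m}$ (Theorem 3). Throughout this range it is of smaller order than the multi-stage bound of [4].
- Beyond these ranges, the dependence on $\delta$ drops to $\log\log(1/\delta)$, and we find its coefficient up to a factor $O(k)$ (Theorem 4).

The main tool is Theorem 5. For any $T$ linear orders and any $b\ge\log_2T+6$, a random item is preceded or equalled in every order by one of $b$ independent copies with probability at least $\exp(-50T/(b-\log_2T))$.

## III. Problem Setup

The items are $\mathcal N=[n]=\{1,\dots,n\}$. The defective set $\mathcal K$ is uniform over the subsets of known size $k$. A test $t$ is a subset of $\mathcal N$ with a linear order $\le_t$. It returns its first defective, or $0$ if it has none.

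An *$m$-stage scheme with $T$ tests* performs $m$ batches of tests, at most $T$ in total, and outputs a set $\hat{\mathcal K}$. Each batch may depend on earlier outcomes and on internal randomness. The case $m=1$ is non-adaptive testing.

**Exact Recovery.** The scheme succeeds if $\hat{\mathcal K}=\mathcal K$. Let $T_m^*$ be the least $T$ for which some $m$-stage scheme fails with probability at most $\delta$.

**Subset Recovery.** The scheme succeeds if $\hat{\mathcal K}\subseteq\mathcal K$ and $|\hat{\mathcal K}|\ge(1-\alpha)k$. Let $T^*_{\rm sub}$ be the corresponding minimum over non-adaptive schemes.

Both criteria ask for a subset of $\mathcal K$ that misses fewer than $s$ defectives. Here $s=1$ for exact recovery and $s=\lfloor\alpha k\rfloor+1$ for subset recovery.

Logarithms are natural unless a base is shown. We write $\log^{(i)}$ for the $i$-fold iterated logarithm, with $\log^{(0)}x=x$, and set
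$$L=\log(1/\delta).$$

**Standing Assumptions.** In Theorems 1–4, $m\ge1$ and $\epsilon\in(0,1)$ are fixed, $k$ is sufficiently large in terms of them, and
$$L\ge\log k,\qquad n\ge 2k^2/\delta. \tag{1}$$
Implied constants depend only on $m$ and $\epsilon$.

**Remark 1 (Prior and Population Size).** The upper bounds hold for every $n\ge k$ and every fixed $\mathcal K$, and hence for every prior. The lower bounds need some condition on $n$, because $O(k^2\log n)$ tests achieve zero error [6].

## IV. Main Results

### A. Results Below the Doubly Exponential Threshold

**Theorem 1 (Non-Adaptive Exact Recovery).** *Assume (1) and $L\le2^{(1-\epsilon)k}$. Then $T_1^*=\Theta(kL)$.*

**Theorem 2 (Non-Adaptive Subset Recovery).** *Assume (1), $\alpha\in[1/k,1/2]$ and $L\le2^{(1-\epsilon)(1-\alpha)k}$. Then*
$$T^*_{\rm sub}=\Theta\big(k\log(1/\alpha)+L/\alpha\big).$$

**Theorem 3 (Exact Recovery with a Fixed Number of Stages).** *Assume (1), $m\ge2$ and $L\le2^{(1-\epsilon)k/m}$.*

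*(i) If $k^{1-1/j}\le L\le k^{1-1/(j+1)}$ for some $j\in[m-1]$, then*
$$T_m^*=\Theta\Big(k\log^{(m-j)}\big(\log k+L^j/k^{j-1}\big)\Big).$$

*(ii) If $k^{1-1/m}\le L\le2^{k^{1/m}}$, then*
$$T_m^*=\Theta\big(k\log k+k^{1/m}L\big).$$

*(iii) If $L\ge2^{k^{1/m}}$, then*
$$T_m^*=\Theta\big((k/\log L)^{1/(m-1)}L\big).$$

Under (1), both exact recovery bounds of [4] have order $kL$. Comparing with them, we observe the following.

- For $L\le\sqrt k$, part (i) gives $T_m^*=\Theta(k\log^{(m)}(k/\delta))$. Thus $1/\delta$ belongs inside the iterated logarithm.
- For $L=k^{a}$ with fixed $a\in(1-\frac1j,1-\frac1{j+1}]$ and $j\in[m-1]$, part (i) gives $\Theta(k\log^{(m-j)}k)$. The order is a staircase in $a$, with one iteration of the logarithm lost at each step.
- For $k\le L\le2^{k^{1/m}}$, the bound of [4] is too large by a factor $\Theta(k^{1-1/m})$.

### B. Results Above the Doubly Exponential Threshold

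**Theorem 4 (Doubly Logarithmic Dependence on $\delta$).** *Assume (1). Let $(T^*,\kappa)$ be either $(T_m^*,\,k/m)$, or $(T^*_{\rm sub},\,(1-\alpha)k)$ with $\alpha\in[1/k,1/2]$. Then*
$$T^*=O(k2^{\kappa}\log L).$$
*If also $L\ge2^{(1+\epsilon)\kappa}$, then $T^*=\Omega(2^{\kappa}\log L)$.*

For non-adaptive exact recovery, Theorem 4 is essentially a translation of the zero-error results of Spencer [7] and Kierstead [8]. Our proof extends their methods to several stages and to subset recovery. Together with Theorems 1–3, it shows that the linear dependence on $L$ ends at $L=2^{(1+o(1))\kappa}$.

For two stages, the results read as follows.

| Range of $L=\log(1/\delta)$ | Order of $T_2^*$ |
|---|---|
| $\log k\le L\le\sqrt k$ | $k\log L$ |
| $\sqrt k\le L\le2^{\sqrt k}$ | $k\log k+\sqrt k\,L$ |
| $2^{\sqrt k}\le L\le2^{(1-\epsilon)k/2}$ | $kL/\log L$ |
| $L\ge2^{(1+\epsilon)k/2}$ | $2^{k/2}\log L$, up to a factor $O(k)$ |

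### C. A Masking Inequality

**Theorem 5 (Masking Inequality).** *Let $\le_1,\dots,\le_T$ be linear orders on a finite set, and let $X_0,\dots,X_b$ be i.i.d. with any distribution $\mu$ on that set. If $g=b-\log_2T\ge6$, then*
$$\mathbb P\big(\forall t\in[T]\ \ \exists i\in[b]:\ X_i\le_tX_0\big)\ \ge\ \exp(-50T/g).$$

**Remark 2 (Sharpness).** For independent random orders and uniform $\mu$ on a very large set, the probability is close to $(1-\frac1{b+1})^T$. Hence the exponent has the right order whenever $\log_2T\le(1-\epsilon)b$.

## V. Proofs

We first prove Theorem 5 and turn it into a converse for multi-stage schemes. We then describe two test designs and prove Theorems 1–4 in order.

### A. Proof of Theorem 5 (Masking Inequality)

Let $\mathcal E$ be the event in the theorem and let $P=\mu^{\otimes(b+1)}$. In a given order, $X_0$ is strictly first with probability at most $1/(b+1)$. So if $T<g/2$, a union bound gives $P(\mathcal E)\ge1-T/g\ge e^{-2T/g}$. From now on, assume $T\ge g/2$.

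We construct a joint law $Q$ for $(X_0,\dots,X_b)$ under which $\mathcal E$ is likely, every marginal is $\mu$, and $D(Q\|P)$ is small. The construction uses conditionally independent copies, a device familiar from work on Sidorenko's conjecture [12]. Estimate (3) below is an entropic relative of Sidelnikov's inequality for codes [13].

**Adding one variable.** Suppose that $Z=(X_0,\dots,X_j)$ has been constructed. Define the set of *active* orders and its mean density by
$$\mathcal A=\{t: X_0<_tX_i\text{ for all }i\in[j]\},\qquad p=\mathbb E|\mathcal A|/T.$$
Suppose $p>0$ and fix $\rho\in(0,1]$. Form $\mathcal S\subseteq\mathcal A$ by keeping each element independently with probability $\rho$. Given $\mathcal S$, and conditionally independently of $Z$, draw $(X',\mathcal A')$ from the conditional law of $(X_0,\mathcal A)$ given $\mathcal S$. Set $X_{j+1}=X'$, which has law $\mu$.

Let $\omega=\mathbb E|\mathcal A\cap\mathcal A'|/T$. Since $\mathcal S\subseteq\mathcal A\cap\mathcal A'$, we have $\omega\ge\rho p$. The pairs $(X_0,\mathcal A)$ and $(X',\mathcal A')$ are exchangeable. Therefore, for every $t$,
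$$\mathbb P(t\in\mathcal A\cap\mathcal A',\ X'\le_tX_0)\ge\tfrac12\,\mathbb P(t\in\mathcal A\cap\mathcal A').$$
On the event on the left, $t$ ceases to be active. The new mean density $p'$ thus satisfies
$$p-p'\ge\omega/2\ge\rho p/2. \tag{2}$$

Next we bound the information added by this step. The variables $Z\to\mathcal A\to\mathcal S\to\mathcal A'\to X'$ form a Markov chain, and $(\mathcal A',\mathcal S)$ has the same law as $(\mathcal A,\mathcal S)$. Hence
$$\begin{aligned}
I(Z;X')\le I(\mathcal A;\mathcal A')&=I(\mathcal S;\mathcal A')-I(\mathcal S;\mathcal A'\mid\mathcal A)\\
&=H(\mathcal S)-2H(\mathcal S\mid\mathcal A)+H(\mathcal S\mid\mathcal A,\mathcal A').
\end{aligned}$$
Let $h$ be the binary entropy function in nats. Then
$$\begin{aligned}
H(\mathcal S)&\le Th(\rho p)\le T\rho p\log\frac{e}{\rho p},\\
H(\mathcal S\mid\mathcal A)&=Tp\,h(\rho)\ge T\rho p\log\frac1\rho,\\
H(\mathcal S\mid\mathcal A,\mathcal A')&\le T\omega\log2.
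\end{aligned}$$
The first line uses subadditivity and concavity of entropy, and the last uses $\mathcal S\subseteq\mathcal A\cap\mathcal A'$. Combining the three bounds gives
$$I(Z;X_{j+1})\le T\Big(\rho p\log\frac{e\rho}{p}+\omega\log2\Big). \tag{3}$$

**Choosing the parameters.** Let $d=\lfloor g/3\rfloor$, so that $d\ge2$ and $d\ge2g/9$. Take $X_0,\dots,X_d$ independent with law $\mu$. At this point $p\le1/d$. Add each remaining variable by the step above, with
$$\rho=\min\{1,\,1/(d^2p)\}.$$
If $p=0$, add an independent variable instead.

By (2), every such step lowers $p$ by at least $\frac12\min\{p,d^{-2}\}$. After $2d$ steps we therefore have $p\le d^{-2}$, and each later step at least halves $p$. There are $b-3d\ge\log_2T$ later steps. At the end $\mathbb E|\mathcal A|\le d^{-2}\le1/4$, and so $Q(\mathcal E)\ge3/4$.

In each step, $e\rho/p\le e/(dp)^2$ and $dp\le1$. Using $\rho p\le\omega\le2(p-p')$ in (3), we obtain
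$$I(Z;X_{j+1})\le2T(p-p')\log\frac{2e}{(dp)^2}\le2T\int_{p'}^{p}\log\frac{2e}{(dx)^2}\,\mathrm dx.$$
All marginals of $Q$ equal $\mu$, so the chain rule gives
$$D(Q\|P)=\sum_{j=0}^{b-1}I(X_0,\dots,X_j;X_{j+1})\le2T\int_0^{1/d}\log\frac{2e}{(dx)^2}\,\mathrm dx=\frac{2(3+\log2)T}{d}.$$
By data processing, $D(Q\|P)\ge Q(\mathcal E)\log(1/P(\mathcal E))-\log2$. Consequently,
$$\log\frac1{P(\mathcal E)}\le\frac43\Big(\frac{7.4\,T}{d}+\log2\Big)\le\frac{45T}{g}+1\le\frac{50T}{g}.\qquad\blacksquare$$

### B. From Masking to Errors

For the lower bounds, fix a scheme with $T\ge2$ tests and error probability at most $\delta$. We make four reductions.

- Since the prior is fixed, we may fix the internal randomness and assume that the scheme is deterministic.
- We extend every test to a permutation of $\mathcal N$ by appending the missing items. The original outcome can be read from the new one.
- We pad each stage to exactly $T$ tests.
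- We define the scheme arbitrarily on outcome sequences that no $k$-set produces.

Let $X_1,\dots,X_k$ be i.i.d. uniform on $\mathcal N$, and run the scheme on the set $\{X_1,\dots,X_k\}$. Call an index $i$ *masked* if, for every test $t$ performed, some $i'\ne i$ has $X_{i'}\le_tX_i$. Let $U$ be the number of masked indices.

**Lemma 1.** *If $n\ge2k^2/\delta$, then $\mathbb P(U\ge s)<2\delta$.*

*Proof.* Let $\hat{\mathcal K}_i$ be the output when the scheme is run on $\{X_{i'}:i'\ne i\}$. This output is independent of $X_i$. If $i$ is masked, induction over the stages shows that deleting $X_i$ from the list changes no outcome, so $\hat{\mathcal K}=\hat{\mathcal K}_i$.

Suppose that $U\ge s$, the $X_i$ are distinct, and the scheme succeeds. Then some masked $i$ satisfies $X_i\in\hat{\mathcal K}_i$ and $|\hat{\mathcal K}_i|\le k$. For each $i$, these two conditions hold with probability at most $k/n$. Given that the $X_i$ are distinct, they form a uniform $k$-set. Thus
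$$\mathbb P(U\ge s)\le\delta+\binom k2\frac1n+\frac{k^2}{n}<2\delta.\qquad\blacksquare$$

For $b\ge\log_2T+6$, write $q(b)=\exp(-50T/(b-\log_2T))$. A *chain* consists of integers $k_0>k_1>\dots>k_j\ge1$ and integers $b_1,\dots,b_j$ such that
$$\log_2T+6\le b_\ell\le k_{\ell-1}-k_\ell.$$
Each step $\ell$ is assigned one of two weights:

- **(a)** $q(b_\ell)^{k_\ell}$, which is always allowed;
- **(b)** $k_\ell/(2k_{\ell-1})$, which is allowed if $k_\ell\le q(b_\ell)(k_{\ell-1}-b_\ell)/2$.

The *weight* of the chain is the product of the weights of its steps.

**Lemma 2.** *For an $m$-stage scheme and a chain with $m$ steps and $k_0=k$, the probability $\mathbb P(U\ge k_m)$ is at least the weight of the chain.*

*Proof.* We expose the $X_i$ gradually, in a process that may abort. After step $\ell$, there are $k_\ell$ hidden variables and a pool $\mathcal V_\ell\subseteq\mathcal N$ with two properties:

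1. Given all exposed information, the hidden variables are i.i.d. uniform on $\mathcal V_\ell$.
2. In each test of the first $\ell$ stages, every item of $\mathcal V_\ell$ is preceded or equalled by an exposed variable. In particular, the exposed variables determine the outcomes of these stages.

Initially all variables are hidden and $\mathcal V_0=\mathcal N$.

At the start of step $\ell$, the tests of stage $\ell$ are determined. Expose the $b_\ell$ hidden variables with the smallest indices. Let $\mathcal V_\ell$ consist of those items of $\mathcal V_{\ell-1}$ that are preceded or equalled by one of these variables in every test of stage $\ell$. Put $\xi=|\mathcal V_\ell|/|\mathcal V_{\ell-1}|$ and $q=q(b_\ell)$. Conditionally on the earlier steps, Theorem 5 gives $\mathbb E\xi\ge q$.

Now expose which of the remaining hidden variables lie in $\mathcal V_\ell$. Given $\xi$, their number $W$ is $\mathrm{Bin}(k_{\ell-1}-b_\ell,\xi)$. If $W<k_\ell$, abort. Otherwise keep the first $k_\ell$ of them hidden and expose all other variables. Both properties are preserved.

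By Jensen's inequality, $\mathbb P(W\ge k_\ell)\ge\mathbb E\xi^{k_\ell}\ge q^{k_\ell}$, which is weight (a).

For weight (b), note that $\xi\le1$ implies $\mathbb P(\xi\ge q/2)\ge q/2$. On this event, the conditional mean of $W$ is at least the integer $k_\ell$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [14]. Hence $\mathbb P(W\ge k_\ell)\ge q/4\ge k_\ell/(2k_{\ell-1})$.

If the process never aborts, the $k_m$ indices that remain hidden are masked. $\blacksquare$

**Lemma 3.** *Fix $j\ge1$ and $\eta\in(0,1)$. Let $u$ be a sufficiently large integer with $j\log_2T\le(1-\eta)u$, and set*
$$\beta=\min\big\{u^{1/j},\ (u/\log_2T)^{1/(j-1)}\big\},$$
*omitting the second term if $j=1$. Then there is a chain with $j$ steps from $u$ to $1$ whose weight is at least $\exp(-O_{j,\eta}(T/\beta))$.*

*Proof.* Let $\lambda=\log_2T+7$. For large $u$, we have $j\lambda\le(1-\eta/2)u$. Define $\gamma$ by
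$$1+\gamma=\min\Big\{\Big(\frac{\eta u}{4}\Big)^{1/j},\ \Big(\frac{(1-\eta/4)u}{j\lambda}\Big)^{1/(j-1)}\Big\},$$
again omitting the second term if $j=1$. Both terms exceed $1$ by at least a positive constant, so $\gamma=\Omega(1+\gamma)=\Omega(\beta)$.

Starting from $k_j=1$, set $b_\ell=\lceil\log_2T+6+\gamma k_\ell\rceil$ and $k_{\ell-1}=k_\ell+b_\ell$. Then $k_{\ell-1}\le(1+\gamma)k_\ell+\lambda$, and so
$$k_0\le(1+\gamma)^j+j\lambda(1+\gamma)^{j-1}\le u.$$
Increase $k_0$ to $u$ and use weight (a) throughout. Each step has weight at least $\exp(-50T/\gamma)$. $\blacksquare$

### C. Two Test Designs

In both designs, previously found defectives are left out of the tests. The first lemma is the coupon collector calculation of [4].

**Lemma 4.** *Let $u\ge v\ge1$ be real numbers, and suppose that at most $u$ defectives remain. If*
$$T\ge u\log(eu/v)+(u/v)\log(1/\delta'),$$
*then $T$ independent uniform permutations leave fewer than $v$ defectives unfound with probability at least $1-\delta'$.*

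*Proof.* Let $u'\le u$ defectives remain and put $w=\lceil v\rceil$. We may assume $w\le u'$. The probability that some $w$ of them are all missed is at most
$$\binom{u'}{w}\Big(1-\frac{w}{u'}\Big)^T\le\exp\Big(w\Big(\log\frac{eu}{v}-\frac Tu\Big)\Big)\le\delta'.\qquad\blacksquare$$

The second design applies the lexicographic construction of [7] to random labels. It uses the standard random construction of covering arrays [15].

**Lemma 5.** *Let $r\ge1$ be an integer and $\Lambda=\lceil\log_2(k^2/\delta')\rceil$. There is a randomized batch of $\lceil r2^r\log(2\Lambda)\rceil$ tests that, with probability at least $1-\delta'$, finds either all remaining defectives or at least $r+1$ of them.*

*Proof.* Let $T$ be the stated number of tests. There are at most $(2\Lambda)^r$ ways to prescribe between $1$ and $r$ coordinates of a vector in $\{0,1\}^\Lambda$. Since $(2\Lambda)^r(1-2^{-r})^T<1$, there exist $z_1,\dots,z_T\in\{0,1\}^\Lambda$ such that each prescription is met by some $z_t$.

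Give each item an independent uniform label in $\{0,1\}^\Lambda$. Test $t$ orders the items lexicographically by label $\oplus\,z_t$, breaking ties arbitrarily. With probability at least $1-\delta'$, the defectives have distinct labels.

In that case, form the prefix tree of the labels of the remaining defectives, and suppress all nodes that have only one child. The path to a node of depth at most $r$ prescribes at most $r$ branching coordinates. If $z_t$ meets this prescription, then test $t$ returns a defective in the subtree of that node. Truncating the tree at depth $r$ either leaves it unchanged or gives a tree with at least $r+1$ leaves. Each leaf of the truncated tree yields a different defective. $\blacksquare$

### D. Proof of Theorem 1 (Non-Adaptive Exact Recovery)

The upper bound is Lemma 4 with $u=k$ and $v=1$. We prove the lower bound for general $m$, since it is also needed for Theorem 3. Put
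$$B=\min\big\{k^{1/m},\ (k/\log L)^{1/(m-1)}\big\},$$
with $B=k$ if $m=1$. We claim that
$$T_m^*=\Omega(BL)\quad\text{whenever }L\le2^{(1-\epsilon)k/m}. \tag{4}$$

Consider a scheme with $2\le T\le BL$. Since $T\le kL$, we have $m\log_2T\le(1-\epsilon/2)k$ for large $k$. Apply Lemma 3 with $u=k$, $j=m$ and $\eta=\epsilon/2$.

Here $\beta=\Omega(B)$. For $m=1$ this is immediate. For $m\ge2$, it follows from $\log T\le2\max\{\log k,\log L\}$ and $(k/\log k)^{1/(m-1)}\ge k^{1/m}$.

Lemmas 1 and 2 now give $2\delta>\exp(-O(T/B))$, which proves (4). The case $m=1$ completes the proof. $\blacksquare$

### E. Proof of Theorem 2 (Non-Adaptive Subset Recovery)

The upper bound is Lemma 4 with $u=k$ and $v=s$. For the lower bound, note that $2\le s\le2\alpha k$. We bound $T$ by each of the two terms in turn.

**The term $L/\alpha$.** We may assume $T\le L/\alpha\le kL$. Then $b_1=k-s$ satisfies $b_1-\log_2T\ge\epsilon k/3$ for large $k$. The one-step chain from $k$ to $s$ with weight (a) gives
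$$2\delta>\exp\Big(-\frac{150\,sT}{\epsilon k}\Big)\ge\exp\Big(-\frac{300\,\alpha T}{\epsilon}\Big).$$
Hence $T=\Omega(L/\alpha)$.

**The term $k\log(1/\alpha)$.** We may assume $T\le k\log k$. Take $b_1=\lceil k/2\rceil$, so that $q(b_1)\ge e^{-200T/k}$ and $k-b_1\ge2k/5$.

If $2s\le\frac15ke^{-200T/k}$, then the step from $k$ to $2s$ admits weight (b). This weight is $s/k\ge2/k\ge2\delta$, contradicting Lemmas 1 and 2. Therefore
$$T>\frac{k}{200}\log\frac1{20\alpha},$$
which suffices for $\alpha\le1/400$.

Each test has at most one strictly first index, so $U\ge k-T$ always holds. Lemma 1 then forces $T\ge k-s+1\ge k/2$, which covers $\alpha>1/400$. $\blacksquare$

### F. Proof of Theorem 3 (Exact Recovery with a Fixed Number of Stages)

**Upper bounds.** Choose real targets $k=v_0\ge v_1\ge\dots\ge v_m=1$. Applying Lemma 4 in each stage with $\delta'=\delta/m$ gives exact recovery, and stage $\ell$ uses
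$$O\Big(v_{\ell-1}\log\frac{ev_{\ell-1}}{v_\ell}+\frac{v_{\ell-1}}{v_\ell}\,L\Big) \tag{5}$$
tests.

*Case (i).* Put $a=m-j$ and $\bar R=\log k+L^j/k^{j-1}$, so that $\bar R\le2k^{1/(j+1)}$. Take
$$v_\ell=\frac{k}{\log^{(a-\ell)}\bar R}\quad(1\le\ell\le a),\qquad v_{a+i}=(k/\bar R)^{1-i/j}\quad(1\le i\le j).$$

The first term of (5) equals $k(1+\log^{(a)}\bar R)$ in stage 1. In stages $2,\dots,a$, it is at most $v_{\ell-1}\log(ek/v_\ell)\le2k$. In later stages, it is at most $(k/\bar R)\log(ek)\le2k$.

The ratio $v_{\ell-1}/v_\ell$ is at most $\bar R\le2k/L$ in the first $a$ stages. Afterwards it equals $(k/\bar R)^{1/j}\le k/L$. So the second term of (5) is always $O(k)$, and the total is $O(k\log^{(a)}\bar R)$.

*Case (ii).* Take $v_\ell=k^{1-\ell/m}$.

*Case (iii).* Put $w=\lfloor\frac12\log_2L\rfloor$, and take $v_\ell=k(w/k)^{\ell/(m-1)}$ for $\ell\le m-1$. Since $k\log k\le L$ in this case, the first $m-1$ stages use $O((k/w)^{1/(m-1)}L)$ tests. If they succeed, fewer than $w$ defectives remain. In the last stage, use Lemma 5 with $r=w$ and $\delta'=\delta/m$. This takes $O(\sqrt L\log^2L)=O(L)$ tests.

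**Lower bounds.** The bound (4) proves (iii) and gives the term $k^{1/m}L$ in (ii). The remaining bounds follow from one claim.

*Claim. Let $j\in[m-1]$ and $R=L^j/k^{j-1}$. If $\log k\le R\le k^{1/(j+1)}$, then $T_m^*=\Omega(k\log^{(m-j)}R)$.*

To prove the claim, put
$$a=m-j,\qquad\theta=\frac1{4j},\qquad\tau=\frac{\theta}{600}\log^{(a)}R.$$
Suppose that a scheme with $T=\lfloor\tau k\rfloor$ tests has error probability at most $\delta$. For large $k$, we have $\tau\ge1$ and $\log_2T\le2\log_2k$. We build a chain whose weight exceeds $2\delta$.

Let $y_0=600\tau$ and $y_\ell=e^{y_{\ell-1}}$. Since $x^\theta\le\theta x$ for large $x$, induction gives $y_\ell\le\theta\log^{(a-\ell)}R$ for $\ell<a$. Hence $\tau\le y_a\le R^\theta$.

Starting from $k_0=k$, define for $1\le\ell\le a$
$$b_\ell=\lceil k_{\ell-1}/2\rceil,\qquad k_\ell=\Big\lfloor\tfrac15k_{\ell-1}e^{-200T/k_{\ell-1}}\Big\rfloor.$$
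We show by induction that $k_\ell\ge600\tau k/y_\ell$. If this holds for $\ell-1$, then the quantity inside the floor is at least
$$\frac{600\tau k}{5y_{\ell-1}}\,e^{-y_{\ell-1}/3}\ \ge\ 2\cdot\frac{600\tau k}{y_\ell}\ \ge\ 2,$$
because $e^{2y/3}\ge10y$ for $y\ge600$. Taking the floor loses at most a factor of $2$, which completes the induction.

In particular, $k_\ell\ge k/R^\theta\ge\sqrt k$ for all $\ell\le a$. It follows that $b_\ell-\log_2T\ge k_{\ell-1}/4$ and $k_{\ell-1}-b_\ell\ge2k_{\ell-1}/5$. So these $a$ steps are valid and admit weight (b). Their combined weight is
$$2^{-a}k_a/k\ge2^{-m}R^{-\theta}\ge2^{-m}/L,$$
where we used $R\le L$.

Append the $j$ steps from Lemma 3 with $u=k_a$ and $\eta=1/2$. Since $\log T=O(\log u)$, we have $\beta=u^{1/j}$ for large $k$. Using $k^{1-1/j}=LR^{-1/j}$, we obtain
$$\frac T\beta\le R^\theta k\Big(\frac{R^\theta}{k}\Big)^{1/j}\le k^{1-1/j}R^{2\theta}=LR^{-1/(2j)}=o(L).$$
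The full chain therefore has weight $e^{-o(L)}>2\delta$. This contradicts Lemmas 1 and 2, and proves the claim.

The claim gives (i) whenever $R\ge\log k$, which always holds for $j=1$.

Now suppose that $2\le j\le m$ and $L\ge k^{1-1/j}$. Relax the error probability to $\exp(-k^{1-1/j})$, which preserves (1), and apply the claim with $j-1$ in place of $j$. The corresponding value of $R$ is $k^{1/j}$, so
$$T_m^*=\Omega\big(k\log^{(m-j+1)}k\big).$$
For $j<m$, this gives (i) in the remaining case $L^j/k^{j-1}<\log k$. For $j=m$, it gives the term $k\log k$ in (ii). $\blacksquare$

### G. Proof of Theorem 4 (Doubly Logarithmic Dependence on $\delta$)

Take $m=1$ in the case of subset recovery, and put $r=\lfloor(k-s)/m\rfloor$. Under either criterion, $\kappa-1\le r\le\kappa$.

**Upper bound.** Use Lemma 5 in every stage, with $\delta'=\delta/m$. With probability at least $1-\delta$, this finds at least $\min\{k,m(r+1)\}\ge k-s+1$ defectives. Since $\Lambda=O(L)$, the number of tests is $O(k2^\kappa\log L)$.

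**Lower bound.** Take a deterministic scheme as in Section V-B. We may assume $T\le2^r\log L$.

Let $N=\lfloor e^{L/k}\rfloor$, so that $N\le n$ and $\log_2N\ge L/k$. The expected number of $k$-sets on which the scheme fails inside a uniformly random $N$-set is at most $\delta\binom Nk<1$. Hence there is a pool of $N$ items on all of whose $k$-subsets the scheme succeeds.

Put $\tau=T/2^{r-2}$, and suppose that
$$2^{-m\tau}\log_2N\ge k(T+3). \tag{6}$$
In each stage, we choose $r$ defectives from the current pool $\mathcal V$ and shrink the pool. We do so in such a way that, in every test of that stage, a chosen item precedes the whole remaining pool. The outcomes are then fixed, whichever pool items are chosen later. All tests of the stage are initially *active*, and we use two operations.

1. *Halving, performed $r-2$ times.* In each pair of pool items, one comes first in at least half of the active tests. So some item $y$ has this property against at least $(|\mathcal V|-1)/2$ others. Classify these others by the set of active tests in which $y$ precedes them. Choose $y$ as a defective, keep a largest class as the new pool, and deactivate the tests in which $y$ precedes that class. At most half of the active tests remain, and $\log_2|\mathcal V|$ falls by at most $T+2$.

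2. *Finishing, performed once.* At most $\tau$ tests are now active. By the Erdős–Szekeres theorem [16], any sequence of $M$ distinct numbers has a monotone subsequence of length at least $\sqrt M$. Applying this to each active test gives a subset of size at least $|\mathcal V|^{2^{-\tau}}$ on which every active test is increasing or decreasing. Choose its smallest and largest items as defectives, and keep the rest as the new pool. The new value of $\log_2|\mathcal V|$ is at least $2^{-\tau}$ times the old value, minus $1$.

There are fewer than $k$ operations in total. By (6), at every point
$$\log_2|\mathcal V|\ge2^{-m\tau}\log_2N-k(T+2)\ge k.$$
So all operations can be carried out, and the final pool has at least $2k$ items.

Complete the $mr$ chosen items to a $k$-set in two ways, using disjoint parts of the final pool. The two sets produce the same outcomes, and the scheme succeeds on both. Its output therefore lies in their intersection, which has size $mr\le k-s$. This contradicts success.

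Thus (6) is false, and
$$\frac{mT}{2^{r-2}}>\log_2\frac{L}{k^2(T+3)}.$$
Since $L\ge2^{(1+\epsilon)\kappa}$, we have $k=O(\log L)$ and $T\le L^{1/(1+\epsilon)}\log L$. The right-hand side is therefore $\Omega(\log L)$, which gives $T=\Omega(2^\kappa\log L)$. $\blacksquare$

## VI. Conclusion

For a fixed number of stages, large $k$, $\delta\le1/k$ and $n\ge2k^2/\delta$, we have determined the order of the number of cascaded tests up to a doubly exponential threshold in $\delta$, and to within a factor $O(k)$ beyond it. Below the threshold, the non-adaptive bounds of [4] can be improved only by constant factors, whereas the multi-stage bound can be improved by a factor that is often polynomial in $k$.

We have not treated constant $\delta$ or bounded test sizes. We also leave open the leading constants, the exact order in the window $L=2^{(1+o(1))\kappa}$, and the factor $k$ in Theorem 4. For one stage, that factor is the gap between the zero-error bounds of [7] and [8].

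## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, pp. 436–440, 1943.

[2] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, vol. 15, pp. 196–392, 2019.

[3] W. Mirza, N. Karamchandani, and N. Balachandran, "Cascaded group testing," arXiv:2405.17917, 2024.

[4] D. McMorrow, N. Karamchandani, and S. Jaggi, "Small-error cascaded group testing," arXiv:2601.11945, 2026.

[5] B. Dushnik, "Concerning a certain set of arrangements," *Proc. Amer. Math. Soc.*, vol. 1, pp. 788–796, 1950.

[6] Z. Füredi and J. Kahn, "On the dimensions of ordered sets of bounded degree," *Order*, vol. 3, pp. 15–20, 1986.

[7] J. Spencer, "Minimal scrambling sets of simple orders," *Acta Math. Acad. Sci. Hungar.*, vol. 22, pp. 349–353, 1971/72.

[8] H. A. Kierstead, "On the order dimension of 1-sets versus $k$-sets," *J. Combin. Theory Ser. A*, vol. 73, pp. 219–228, 1996.

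[9] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[10] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," in *Proc. Conf. Learning Theory*, 2020.

[11] W. H. Bay, E. Price, and J. Scarlett, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," *Inf. Inference*, vol. 11, 2022.

[12] J. L. X. Li and B. Szegedy, "On the logarithmic calculus and Sidorenko's conjecture," arXiv:1107.1153, 2011.

[13] V. M. Sidelnikov, "Upper bounds on the cardinality of a binary code with a given minimum distance," *Inform. Control*, vol. 28, 1975.

[14] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statist. Neerlandica*, vol. 34, pp. 13–18, 1980.

[15] D. J. Kleitman and J. Spencer, "Families of $k$-independent sets," *Discrete Math.*, vol. 6, pp. 255–262, 1973.

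[16] P. Erdős and G. Szekeres, "A combinatorial problem in geometry," *Compositio Math.*, vol. 2, pp. 463–470, 1935.
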